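\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{proposition}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\WVaR}{WVaR}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title[Joint observations and the worst case value at risk]
{How many joint observations does it take to improve on the worst case value at risk?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Franke and Stolz proposed to lower the worst case Value at Risk of a sum with known marginals by using a covariance estimated from a small joint sample. We ask how much any method can gain from $n$ joint observations if its bound must hold with probability $1-\delta$ under every dependence structure. For two risks, whatever the marginals and the true law, the probability of any gain at level $\alpha$ is at most $\delta+2n(1-\alpha)$. For $d$ risks with arbitrary marginals that happen to be independent, we find, up to factors depending only on $\delta\le 1/4$, the sample size needed to certify any target between the true Value at Risk at level $(1+\alpha)/2$ and the worst case. A worst case analysis based on one bounded statistic attains it. For identically distributed, integrable, weakly dependent risks and $d\to\infty$ the answer is exact: if $\alpha^n>\delta$, the sample is worth a change of level from $\alpha$ to $(\alpha-\delta^{1/n})/(1-\delta^{1/n})$. Bounds derived from confidence sets for the covariance matrix can fall far short of this.
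\end{abstract}

\maketitle

\section{Introduction}

An institution that knows the distribution of each of its losses $X_1,\dots,X_d$, but not their dependence, can protect itself by reporting the largest Value at Risk of $S=X_1+\dots+X_d$ that these marginals allow. For two risks this figure was found by Makarov \cite{Makarov} and R\"uschendorf \cite{Ru}. It is often very large, and there is a strong incentive to reduce it with whatever joint data are at hand. Franke and Stolz \cite{FS} consider a joint sample that is too small to show the tail of $S$, yet large enough to estimate a covariance or the mean of some other statistic. They impose the estimate as a constraint on the worst case and prove a duality theorem for the constrained problem.

The present paper determines how far such a programme can be carried. We allow any function of $n$ joint observations and ask only that it be an upper confidence bound for the Value at Risk under every joint law with the given marginals. For two risks the outcome is negative. A reliable improvement at level $\alpha$, however small, takes a number of observations of order $1/(1-\alpha)$, which is the order at which the sample begins to show the tail. For many risks a much smaller sample can suffice. The reason is that a rare joint catastrophe uses up part of every marginal tail, and this part is then missing from the ordinary observations. When the true law is the product law and the target is not too close to the true Value at Risk, we measure this effect up to constants for all marginals and all $d$. For large homogeneous portfolios we measure it exactly. The optimal order is reached by a worst case analysis of the kind treated in \cite{FS}, but the statistic has to be chosen well, and covariances can be a poor choice.

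The exact statements are in Section \ref{results}. We first relate them to earlier work. When the correlation or the variance of $S$ is known exactly, its effect is studied by Bernard, R\"uschendorf and Vanduffel \cite{BRV} and by Bernard, De Vecchi and Vanduffel \cite{BDV}; the latter show that for two risks it often leaves the worst case unchanged. Lux and Papapantoleon \cite{LP} give bounds over a ball of prescribed radius around a reference law. The preprint \cite{Pair} studies the value of complete observations for Expected Shortfall when pairwise laws are known and the joint law is log-concave. Without marginal information, the benchmark is the rule of Wilks \cite{Wilks}: the sample maximum is a $(1-\delta)$-confidence bound once $\alpha^n\le\delta$.

Closest to our question are the papers of De Vecchi, Nendel and Streicher \cite{DNS} and De Vecchi, Nendel and Vanduffel \cite{DNV}. They show that if a dependence statistic is known only up to a tolerance, then at sufficiently high levels a dangerous tail dependence can be hidden within it. In \cite[Remark 7]{DNS} it is observed that such a law is easily mistaken for independence until an extreme loss occurs. The coupling behind our inequality \eqref{lb2} is a variant of their construction. Our results put a sample size on this observation, cover all statistical procedures, and come with matching upper bounds. They also show that in a large portfolio hidden tail dependence can be excluded before any extreme aggregate loss has been seen.

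Several tools are classical. Contamination arguments go back to Bahadur and Savage \cite{BS}, and tests between convex sets based on the Hellinger affinity to Le Cam \cite{LeCam} and Birg\'e \cite{Birge}. Confidence bounds obtained by applying Markov's inequality to a product appear in Kaplan \cite{Kaplan}, and the excess over a quantile is used in a related way to backtest Expected Shortfall in \cite{WWZ}. The main new step is a dimension-free evaluation of the Hellinger distance from the product law to the set of couplings with a large Value at Risk (Lemmata \ref{near} and \ref{far}).

\section{Worst case analysis based on marginals and a joint sample}
\label{results}

Fix $d\ge2$, probability measures $P_1,\dots,P_d$ on $\R$, and $\alpha,\delta\in(0,1)$. Throughout, $\eps:=1-\alpha$. Let $\M$ be the convex, weakly compact set of laws on $\R^d$ with marginals $P_1,\dots,P_d$, and let $\mu_0:=P_1\otimes\dots\otimes P_d$. Write $S(x):=x_1+\dots+x_d$ and $A_z:=\{S\ge z\}$, and put
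\begin{gather*}
\VaR_\alpha(\nu):=\max\{z:\nu(A_z)\ge\eps\},\\
\WVaR_\alpha:=\max_{\nu\in\M}\VaR_\alpha(\nu),\qquad p(z):=\max_{\nu\in\M}\nu(A_z).
\end{gather*}
Since $A_z$ is closed, $\nu\mapsto\nu(A_z)$ is upper semicontinuous, and
$$\M_z:=\{\nu\in\M:\nu(A_z)\ge\eps\}=\{\nu\in\M:\VaR_\alpha(\nu)\ge z\}$$
is convex and compact. Hence $\VaR_\alpha$ is upper semicontinuous too, and the maxima exist.

Under $\PP_\nu$, let $X^1,\dots,X^n$ $(n\ge1)$ be independent vectors with law $\nu$, and let $U$ be uniform on $(0,1)$ and independent of them. A measurable function $B$ of $(X^1,\dots,X^n,U)$ with values in $[-\infty,\infty]$ is a \emph{valid bound} if
$$\PP_\nu\big(B<\VaR_\alpha(\nu)\big)\le\delta\qquad\text{for all }\nu\in\M .$$
It may depend on the marginals in any way. The constant $\WVaR_\alpha$ is valid, and the question is how far below it a valid bound can go. Our first result needs no assumption on the marginals or on the true law.

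\begin{theorem}\label{universal}
Let $B$ be a valid bound and $\mu\in\M$. Then
\begin{align}
\PP_\mu(B<z)&\le\delta\,\big(1-\eps/p(z)\big)^{-n}\qquad\text{whenever }p(z)>\eps,\label{lb1}\\
\PP_\mu(B<\WVaR_\alpha)&\le\delta+1-\big((1-d\eps)^+\big)^n\le\delta+nd\eps.\label{lb2}
\end{align}
If $d\eps<1$, then \eqref{lb1} and the first inequality in \eqref{lb2}, with their right-hand sides truncated at $1$, are each attained for suitable marginals, $\mu$, $z$ and $B$.
\end{theorem}

\begin{remark}
~
\begin{itemize}
\item[(1)] Let $d=2$, $\alpha=0.995$ and $\delta=0.05$. By \eqref{lb2}, an improvement of any size with probability $0.95$ requires $n\ge230$. With $n=598$, Wilks' rule gives a valid bound that uses no marginals at all.
\item[(2)] Suppose that the plug-in bound of \cite{FS} for two risks lies below $\WVaR_\alpha$ with probability $\pi$ under some $\mu\in\M$. By \eqref{lb2}, the supremum over $\M$ of its probability of understating the true Value at Risk is at least $\pi-2n\eps$. This holds for every estimator of the covariance, robust or not.
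\item[(3)] We use the upper quantile, whereas \cite{FS} uses the lower one. Our valid bounds are valid in both conventions. Conversely, a bound that is valid for the lower $\alpha$-quantile is valid in our sense at every level $\alpha'<\alpha$, so our lower bounds apply to it at these levels.
\end{itemize}
\end{remark}

We now turn to the number of observations needed to reach a given target $z\le\WVaR_\alpha$. Let $\mathcal R_z$ be the set of nonnegative measures $\rho$ on $A_z$ of mass $\eps$ whose marginals have the form $h_iP_i$ with $0\le h_i\le1$. One may think of $\rho$ as the catastrophic part of a joint law, and of $h_i(x)$ as the probability of the catastrophe given $X_i=x$. For each $\nu\in\M_z$ the set $\mathcal R_z$ contains $(\eps/\nu(A_z))\,\nu|_{A_z}$. Define
\begin{equation}\label{J}
J(z):=\inf_{\rho\in\mathcal R_z}\ \inf_{\eta\ge\eps}\ \Big\{\eta+\sum_{i=1}^d\int\big((h_i-\eta)^+\big)^2\,dP_i\Big\}\in[\eps,1].
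\end{equation}

To measure the dependence of $\mu\in\M$, let $K(\mu)$ be the least $K\ge1$ such that
$$\Var_\mu\Big(\sum_i f_i(X_i)\Big)\le K\sum_i\Var_{P_i}(f_i)$$
for all bounded measurable $f_1,\dots,f_d$. One always has $K(\mu)\le d$, and $K(\mu)=1$ for pairwise independent risks. Finally, for a strictly positive $\kappa\in C_b(\R^d)$ put
\begin{equation}\label{Bkappa}
B_\kappa:=\max\Big\{\VaR_\alpha(\nu):\ \nu\in\M,\ \int\kappa\,d\nu\ge\Big(\delta\prod_{j=1}^n\kappa(X^j)\Big)^{1/n}\Big\},
\end{equation}
with $\max\emptyset=-\infty$. This is the constrained worst case to which \cite[Theorem 2.3]{FS} applies when $d=2$, except that the point estimate of $\int\kappa\,d\mu$ is replaced by a one-sided confidence interval. Our main result is the following.

\begin{theorem}\label{main}
Let the marginals be arbitrary and let $z\le\WVaR_\alpha$.
\begin{itemize}
\item[(a)] Every valid bound satisfies $\PP_{\mu_0}(B<z)\le\delta+2\sqrt{nJ(z)}$.
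\item[(b)] Let $K\ge1$ and $y<z$. There is a strictly positive $\kappa\in C_b(\R^d)$ such that $B_\kappa$ is valid and, whenever
$$n\ge 200\,K\log(1/\delta)/J(z),$$
one has $\PP_\mu(B_\kappa<z)\ge1-\delta$ for all $\mu\in\M$ with $K(\mu)\le K$ and $\mu(S>y)\le\eps/2$.
\end{itemize}
In particular, let $\delta\le1/4$ and $\VaR_{1-\eps/2}(\mu_0)<z\le\WVaR_\alpha$. Then the least sample size $N(z)$ for which some valid bound has $\PP_{\mu_0}(B<z)\ge1-\delta$ satisfies
\begin{equation}\label{N}
\frac1{16\,J(z)}\le N(z)\le\Big\lceil\frac{200\log(1/\delta)}{J(z)}\Big\rceil .
\end{equation}
\end{theorem}

The function $\kappa$ depends on the marginals and on $\alpha,K,y,z$. It comes from a minimax argument and is not explicit. The quantity $J$, on the other hand, can be evaluated for standard marginals.

\begin{proposition}\label{rates}
Let $P_1=\dots=P_d=P$, let $s$ exceed the mean of $P$, and assume $t:=P([s,\infty))\ge\eps$. Suppose that either
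\begin{itemize}
\item[(i)] $P$ has a log-concave density, and $\beta:=1$; or
\item[(ii)] $P([x,\infty))=x^{-\gamma}$ for $x\ge1$, with $\gamma>1$, $\gamma\ne2$, and $\beta:=\max\{1,1/(\gamma-1)\}$.
\end{itemize}
Then
$$J(ds)\asymp\eps+\min\big\{\eps/t,\ d\eps\,(\eps/t)^\beta\big\},$$
with constants that are absolute in case {\rm(i)} and depend only on $\gamma$ in case {\rm(ii)}.
\end{proposition}

Thus, for $\beta=1$ and in the range of \eqref{N}, the necessary sample size has order $1/\eps$ for $d\le t/\eps$, order $t/(d\eps^2)$ for $t/\eps\le d\le1/\eps$, and order $t/\eps$ for $d\ge1/\eps$. For Pareto risks of infinite variance, more risks are needed before it starts to fall.

In the limit $d\to\infty$ the constants can be removed and the optimal bound has a closed form. Assume $\alpha^n>\delta$, so that the sample is too small for Wilks' rule, and put
$$\alpha_n:=\frac{\alpha-\delta^{1/n}}{1-\delta^{1/n}}\in(0,\alpha).$$
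For marginals with finite means, let $q_i$ be an $\alpha_n$-quantile of $P_i$, let $T(x):=\sum_i(x_i-q_i)^+$, and let $m:=\int T\,d\nu$, which is the same for all $\nu\in\M$. Define
$$B^*:=\max\bigg\{\max_{j\le n}S(X^j),\ \ \sum_iq_i+\frac1\eps\Big(m-\Big(\delta\prod_{j=1}^nT(X^j)\Big)^{1/n}\Big)\bigg\}.$$
For a law $P$ with quantile function $F^-$ write $\ES_a(P):=(1-a)^{-1}\int_a^1F^-(u)\,du$. If all marginals equal $P$ and have a finite mean, it is known that $\WVaR_\alpha/d\to\ES_\alpha(P)$; see, e.g., \cite{WW}.

\begin{theorem}\label{large}
Let $\alpha^n>\delta$. The bound $B^*$ is valid for all marginals with finite means. Now let all marginals equal a law $P$ with finite mean, keep $n,\alpha,\delta$ fixed, and let $\mu_d\in\M$ be given for each $d$.
\begin{itemize}
\item[(a)] If $K(\mu_d)=o(d)$, then $B^*/d\to\ES_{\alpha_n}(P)$ in $\PP_{\mu_d}$-probability.
\item[(b)] For arbitrary $\mu_d$, any valid bounds $B_d$ and any $s<\ES_{\alpha_n}(P)$, one has $\limsup_d\PP_{\mu_d}(B_d<ds)<1$. So $B_d/d$ cannot converge in probability to a constant below $\ES_{\alpha_n}(P)$.
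\end{itemize}
\end{theorem}

We compare this with what covariances can deliver. Call a statistic $B$ a \emph{covariance bound} if there is a set $\mathcal C$ of matrices, depending on $(X^1,\dots,X^n,U)$, with two properties. For every $\nu\in\M$ the event $\{\Cov(\nu)\in\mathcal C\}$ is measurable and has $\PP_\nu$-probability at least $1-\delta$, and on this event $B\ge\VaR_\alpha(\nu)$. The confidence set $\mathcal C$ may be built from the data in any way.

\begin{proposition}\label{cov}
Let all marginals equal a law $P$ with mean $e_P$ and variance $\sigma^2\in(0,\infty)$, and suppose that $\theta:=\eps(\ES_\alpha(P)-e_P)^2/(\alpha\sigma^2)<1$. Then any covariance bounds $B_d$ satisfy
$$\limsup_{d\to\infty}\PP_{\mu_0}(B_d<ds)\le\delta(1-\theta)^{-n}\qquad\text{for all }s<\ES_\alpha(P).$$
\end{proposition}

Take a large portfolio of independent standard normal risks, with $\alpha=0.995$, $\delta=0.05$ and $n=50$. The worst case is about $2.89$ per risk, and $B^*$ lowers it to about $1.83$. A covariance bound saves a fixed fraction, however small, with limiting probability at most $0.43$. The gap widens at higher levels. Let $n=\lfloor\eps^{-b}\rfloor$ with $0<b<1$, and let $\eps\to0$ after $d\to\infty$. Since $\ES_{1-t}(P)\sim\sqrt{2\log(1/t)}$ as $t\to0$, the bound $B^*$ multiplies the worst case by $\sqrt{1-b}$. Meanwhile $n\theta\to0$, so a covariance bound saves a fixed fraction with probability at most $\delta+o(1)$.

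\section{Proof of Theorem \ref{universal}}

We begin with a completion lemma that will be used again in the next section.

\begin{lemma}\label{complete}
Let $\xi$ be a nonnegative measure on $\R^d$ with marginals $\xi_i\le P_i$. Then there is $\nu\in\M$ with $\nu\ge\xi$.
\end{lemma}
\begin{proof}
Let $r:=1-\xi(\R^d)$. Take $\nu:=\xi$ if $r=0$, and $\nu:=\xi+r^{1-d}\bigotimes_i(P_i-\xi_i)$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
Choose $\nu^*\in\M$ with $\nu^*(A_z)=p(z)$ and put $\eta:=\eps/p(z)$. The law $\nu:=(1-\eta)\mu+\eta\nu^*$ lies in $\M_z$, and $\PP_\nu\ge(1-\eta)^n\PP_\mu$. Hence $(1-\eta)^n\PP_\mu(B<z)\le\PP_\nu(B<z)\le\delta$, which is \eqref{lb1}.

Now let $z=\WVaR_\alpha$, choose $\rho\in\mathcal R_z$, and set
$$\mu'(dx):=\big(1-\max_ih_i(x_i)\big)\,\mu(dx).$$
The $i$-th marginal of $\mu'$ is at most $(1-h_i)P_i$. Since $\int h_i\,dP_i=\eps$, its mass $c$ is at least $(1-d\eps)^+$. Lemma \ref{complete} gives $\nu\in\M$ with $\nu\ge\rho+\mu'$, and then $\nu\in\M_z$. Let $\phi(x^1,\dots,x^n)$ be the probability over $U$ that $B<z$. From $\mu'\le\mu$ and $\mu'\le\nu$ we get
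$$\int\phi\,d\mu^{\otimes n}\le\int\phi\,d(\mu')^{\otimes n}+1-c^n\le\int\phi\,d\nu^{\otimes n}+1-c^n\le\delta+1-c^n .$$
This proves \eqref{lb2}.

For the examples, assume $d\eps<1$, write $\mathbf e_1,\dots,\mathbf e_d$ for the unit vectors and $\mathbf 1$ for their sum, and put $u:=\delta(1-d\eps)^{-n}$. In both examples $S$ is integer valued.

First let $\mu$ be uniform on the unit vectors, let the $P_i$ be its marginals, and take $z=d$, so that $p(z)=1/d$. Put $B:=d-1$ if all observations are unit vectors and $U\le u$, and $B:=d$ otherwise. This bound can fail only if $\nu(\{\mathbf 1\})\ge\eps$. In that case $\int S\,d\nu=1$ forces $\nu(S=1)\le1-d\eps$, so $B$ is valid. Moreover $\PP_\mu(B<d)=\min\{1,u\}$, which attains \eqref{lb1}.

Next let $\mu$ have mass $1-d\eps$ at $\mathbf 1$ and mass $\eps$ at each $2\mathbf e_i$. For its marginals, $\WVaR_\alpha=2d$. Put $B:=2d-1$ if some observation has the form $2\mathbf e_i$, or if all observations equal $\mathbf 1$ and $U\le u$. Otherwise put $B:=2d$. This bound can fail only if $\nu(\{2\cdot\mathbf 1\})=\eps$. In that case $\nu(\{2\mathbf e_i\})=0$ for all $i$ and $\nu(\{\mathbf 1\})\le1-d\eps$, so $B$ is valid. Finally, $\PP_\mu(B<2d)=\min\{1,\delta+1-(1-d\eps)^n\}$.
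\end{proof}

\section{Proofs of Theorem \ref{main} and Proposition \ref{rates}}

For finite nonnegative measures $\mu,\nu$ with densities $f,g$ with respect to some measure $\lambda$, the affinity is $\aff(\mu,\nu):=\int\sqrt{fg}\,d\lambda$. It is increasing and subadditive in each argument, and multiplicative over products. For probability measures and any event $A$ we have the standard inequalities
\begin{equation}\label{hell}
\begin{gathered}
|\mu(A)-\nu(A)|\le\sqrt{1-\aff(\mu,\nu)^2},\\
1-\aff(\mu,\nu)\ge\tfrac12\big(\sqrt{\nu(A)}-\sqrt{\mu(A)}\big)^2 .
\end{gathered}
\end{equation}

The first lemma hides a catastrophe near the product law. Room for it is made in two ways, which correspond to the two terms of \eqref{J}: we scale down the whole law, and we thin each coordinate separately.

\begin{lemma}\label{near}
If $J(z)<1/4$, then $\sup_{\nu\in\M_z}\aff(\mu_0,\nu)\ge1-2J(z)$.
\end{lemma}
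\begin{proof}
Take $\rho\in\mathcal R_z$ and $\eta\ge\eps$ for which the expression in \eqref{J} has a value $j<1/4$. Put
$$g_i:=\frac{(h_i-\eta)^+}{1-\eta},\quad a_i:=\int g_i\,dP_i,\quad b_i:=\int g_i^2\,dP_i,\quad Q_i:=\frac{1-g_i}{1-a_i}\,P_i .$$
Since $0\le g_i\le h_i\le1$, we have $b_i\le a_i\le\eps\le\eta$, and $Q_i$ is a probability measure. The $i$-th marginal of $\mu':=(1-\eta)^2\bigotimes_iQ_i$ has $P_i$-density at most
$$(1-\eta)(1-g_i)=1-\max\{h_i,\eta\}\le1-h_i .$$
By Lemma \ref{complete} there is $\nu\in\M$ with $\nu\ge\rho+\mu'$, and $\nu\in\M_z$.

On $[0,1]$ one has $1-x/2-x^2/2\le\sqrt{1-x}\le1-x/2$. Therefore
$$\aff(P_i,Q_i)=\frac{\int\sqrt{1-g_i}\,dP_i}{\sqrt{1-a_i}}\ge\frac{1-a_i/2-b_i/2}{1-a_i/2}\ge1-b_i .$$
As $\eta<1/4$ gives $(1-\eta)^{-2}\le2$, we conclude that
$$\aff(\mu_0,\nu)\ge\aff(\mu_0,\mu')\ge(1-\eta)\prod_i(1-b_i)\ge1-\eta-\sum_ib_i\ge1-2j .$$
Now let $j$ tend to $J(z)$.
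\end{proof}

The second lemma shows that no other way of hiding a catastrophe does better by more than a constant factor.

\begin{lemma}\label{far}
Let $\mu\in\M$ satisfy $K(\mu)\le K$ and $\mu(A_z)\le\eps/2$. Then every $\nu\in\M_z$ satisfies
$$1-\aff(\mu,\nu)\ge\frac{J(z)}{180K}.$$
\end{lemma}
\begin{proof}
Write $H:=1-\aff(\mu,\nu)$. By \eqref{hell}, $H\ge\frac12(1-2^{-1/2})^2\eps\ge\eps/24$. Let $\rho:=(\eps/\nu(A_z))\,\nu|_{A_z}\in\mathcal R_z$, with marginals $h_iP_i$, and let $\nu':=\nu-\rho\ge0$. By Cauchy--Schwarz, $\aff(\mu,\rho)\le\sqrt{\mu(A_z)\eps}\le\eps/\sqrt2$. Subadditivity then gives
\begin{equation}\label{D}
D:=1-\aff(\mu,\nu')\le H+\eps/\sqrt2\le18H .
\end{equation}

Let $u\ge0$ be such that $u^2\mu$ is the $\mu$-absolutely continuous part of $\nu'$. All expectations below are taken under $\mu$. We have $\E u=1-D$ and $\E u^2\le1$, so $\Var(u)\le2D$. The $i$-th marginal of $\nu'$ is $(1-h_i)P_i$, whence $\E[u^2\mid X_i]\le1-h_i(X_i)$. Defining $u_i$ by $u_i(X_i)=\E[u\mid X_i]$, we obtain from Jensen's inequality that $0\le u_i\le\sqrt{1-h_i}\le1-h_i/2$. This means
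\begin{equation}\label{hi}
h_i\le 2D+2(\E u-u_i)\qquad P_i\text{-almost everywhere}.
\end{equation}
Integrating \eqref{hi} shows that $\eta:=2D$ satisfies $\eta\ge\eps$. Moreover, \eqref{hi} yields
$$\sum_i\int\big((h_i-\eta)^+\big)^2dP_i\le4V,\qquad\text{where }V:=\sum_i\Var_{P_i}(u_i).$$
Since $\Var_{P_i}(u_i)=\Cov(u,u_i(X_i))$, the definition of $K(\mu)$ gives
$$V=\Cov\Big(u,\sum_iu_i(X_i)\Big)\le\sqrt{\Var(u)}\,\sqrt{KV}.$$
Hence $V\le K\Var(u)\le2KD$. Inserting $(\rho,\eta)$ in \eqref{J} and using \eqref{D}, we find $J(z)\le2D+8KD\le10KD\le180KH$.
\end{proof}

The third lemma is the argument of Le Cam and Birg\'e, in a form that produces a continuous statistic.

\begin{lemma}\label{minimax}
Let $\mathcal A$ and $\mathcal N$ be nonempty, convex, weakly compact sets of probability measures on $\R^d$, and let $a>\sup\{\aff(\mu,\nu):\mu\in\mathcal A,\nu\in\mathcal N\}$. Then there is $\psi\in C_b(\R^d)$ such that $\int e^{-\psi}d\mu\le a$ for all $\mu\in\mathcal A$ and $\int e^{\psi}d\nu\le a$ for all $\nu\in\mathcal N$.
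\end{lemma}
\begin{proof}
Put $\Phi(\psi;\mu,\nu):=\int e^{-\psi}d\mu+\int e^\psi d\nu$. Fix $\mu,\nu$ with densities $f,g$ with respect to $\lambda=\mu+\nu$, and let $\psi_L$ be $\frac12\log(f/g)$ truncated to $[-L,L]$. The function $fe^{-\psi_L}+ge^{\psi_L}$ is at most $f+g$ and tends to $2\sqrt{fg}$ as $L\to\infty$. Each $\psi_L$ is a $\lambda$-almost everywhere limit of continuous functions bounded by $L$. By dominated convergence, $\inf_{\psi\in C_b}\Phi(\psi;\mu,\nu)\le2\aff(\mu,\nu)$.

The function $\Phi$ is convex and norm continuous in $\psi$. It is affine and continuous in $(\mu,\nu)$ on the compact convex set $\mathcal A\times\mathcal N$. By Sion's theorem \cite{Sion}, the infimum over $\psi$ and the maximum over $(\mu,\nu)$ may be interchanged. So there is $\psi$ for which $a_1:=\max_{\mathcal A}\int e^{-\psi}d\mu$ and $a_2:=\max_{\mathcal N}\int e^\psi d\nu$ satisfy $a_1+a_2\le2a$. Adding a constant to $\psi$ turns both maxima into $\sqrt{a_1a_2}\le a$.
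\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) There is nothing to prove if $J(z)\ge1/4$. Otherwise, for $\nu\in\M_z$, validity and \eqref{hell} give
$$\PP_{\mu_0}(B<z)\le\delta+\sqrt{1-\aff(\mu_0,\nu)^{2n}} .$$
The claim follows from Lemma \ref{near} and $1-(1-2J(z))^{2n}\le4nJ(z)$.

(b) For any strictly positive $\kappa\in C_b(\R^d)$, the bound $B_\kappa$ is a monotone function of $\prod_j\kappa(X^j)$ and hence measurable. For $\nu\in\M$, Markov's inequality shows that $\delta\prod_j\kappa(X^j)>(\int\kappa\,d\nu)^n$ has $\PP_\nu$-probability at most $\delta$. Outside this event $\nu$ is admissible in \eqref{Bkappa}. Thus $B_\kappa$ is valid.

Let $\mathcal A$ be the set of $\mu\in\M$ with $K(\mu)\le K$ and $\mu(S>y)\le\eps/2$. We may assume it is nonempty. It is convex, because the mean of $\sum_if_i(X_i)$ is constant on $\M$ and so its variance is affine in $\mu$. It is closed, because $\{S>y\}$ is open and because, by density in $L^2(P_i)$, bounded continuous $f_i$ suffice in the definition of $K(\mu)$. Since $A_z\subset\{S>y\}$, Lemma \ref{far} allows us to apply Lemma \ref{minimax} with $\mathcal N=\M_z$ and $a:=1-J(z)/(200K)$. Put $\kappa:=e^\psi$.

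The assumption on $n$ gives $a^n\le\delta$. For $\mu\in\mathcal A$, Markov's inequality yields
$$\PP_\mu\Big(\prod_j\kappa(X^j)\le1\Big)\le\Big(\int\kappa^{-1}d\mu\Big)^n\le\delta .$$
If the product exceeds $1$, the threshold in \eqref{Bkappa} exceeds $\delta^{1/n}\ge a$, so no element of $\M_z$ is admissible. The admissible set is compact, and therefore $B_\kappa<z$.

Finally, the lower bound in \eqref{N} follows from (a) and $1-2\delta\ge1/2$. The upper bound follows from (b) with $K=1$ and $\VaR_{1-\eps/2}(\mu_0)<y<z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rates}]
The letters $c,C$ denote positive constants that are absolute in case (i) and depend only on $\gamma$ in case (ii).

We start with the upper bound. Let $\rho$ be the image of $(\eps/t)P|_{[s,\infty)}$ under $x\mapsto(x,\dots,x)$. Then $\rho\in\mathcal R_{ds}$, with $h_i=(\eps/t)1_{[s,\infty)}$. The choices $\eta=\eps/t$ and $\eta=\eps$ give
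$$J(ds)\le\min\{\eps/t,\ \eps+d\eps^2/t\},$$
which suffices when $\beta=1$.

For $1<\gamma<2$ we need one more competitor. Put
$$u:=\eps(\eps/t)^\beta=(\eps s)^{\gamma/(\gamma-1)}\le\eps,\qquad k:=\lceil du/\eps\rceil\le d,\qquad r:=k\eps/d\in[u,\eps].$$
Choose $k$ coordinates uniformly at random. Draw them from $P$ conditioned on $[r^{-1/\gamma},\infty)$, and draw the others from $P$ conditioned on the complement. Let $\rho$ be $\eps$ times the resulting law. Almost surely $S\ge kr^{-1/\gamma}=(d/\eps)r^{1-1/\gamma}\ge ds$. The density $h_i$ equals $1$ on $[r^{-1/\gamma},\infty)$ and $(\eps-r)/(1-r)\le\eps$ elsewhere. So $\rho\in\mathcal R_{ds}$, and $\eta=\eps$ gives $J(ds)\le\eps+dr\le2\eps+du$, as required.

For the lower bound, let $X$ have law $P$. By continuity there is $q<s$ with $\E[X\mid X>q]=s$. Put $\tau:=P((q,\infty))$, $b:=s-q$ and $f(x):=(x-q)^+$, so that $\int f\,dP=\tau b$. A nonnegative variable $Y$ with a log-concave density and mean $b$ satisfies $\PP(Y\ge b)\ge1/e$ and $\E Y^2\le2b^2$; see \cite[Section 5]{LV}. In case (i) we apply this to $X-q$ given $X>q$ and get $\tau\le et$ and $\int f^2dP\le2\tau b^2$. In case (ii), direct computation gives $b=s/\gamma$ and $\tau=t(\gamma/(\gamma-1))^\gamma$, and for $\gamma>2$ also $\int f^2dP=2\tau b^2(\gamma-1)/(\gamma-2)$.

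Take any $\rho\in\mathcal R_{ds}$ and $\eta\ge\eps$. Put $w_i:=(h_i-\eta)^+\in[0,1]$ and $v:=d^{-1}\sum_i\int w_i^2\,dP$, so that the expression in \eqref{J} is $\eta+dv$. On $A_{ds}$ we have $\sum_if(x_i)\ge db$. Integration against $\rho$ yields
$$\eps b\le\frac1d\sum_i\int fh_i\,dP\le\eta\tau b+I,\qquad\text{where } I:=\frac1d\sum_i\int fw_i\,dP .$$
Hence either $\eta\ge\eps/(2\tau)\ge c\eps/t$, or $I\ge\eps b/2$. Suppose the latter, so that $v>0$. If $\beta=1$, Cauchy--Schwarz gives $I\le Cb\sqrt{tv}$, and thus $v\ge c\eps^2/t$. If $1<\gamma<2$, we use $f(x)\le x$ and split at $L:=v^{-1/\gamma}\ge1$:
$$I\le\int_{x>L}x\,dP+\Big(v\int_{x\le L}x^2\,dP\Big)^{1/2}\le Cv^{1-1/\gamma}.$$
Thus $v\ge c(\eps s)^{\gamma/(\gamma-1)}=c\eps(\eps/t)^\beta$. In all cases $\eta+dv\ge c\min\{\eps/t,\,d\eps(\eps/t)^\beta\}$. Together with $\eta\ge\eps$, this completes the proof.
\end{proof}

\section{Proofs of Theorem \ref{large} and Proposition \ref{cov}}

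Both proofs use a familiar coupling. Let all marginals equal a law $P$ with finite mean $e_P$, and let $t\in(0,1)$. Write $P^+$ and $P^-$ for the images under $F^-$ of the uniform laws on $(1-t,1)$ and $(0,1-t)$, and put
$$\lambda_t:=t\,(P^+)^{\otimes d}+(1-t)(P^-)^{\otimes d}\in\M .$$
The mean of $P^+$ is $\ES_{1-t}(P)$, which is continuous in $t$. By the law of large numbers,
\begin{equation}\label{lln}
\liminf_{d\to\infty}\lambda_t(A_{ds})\ge t\qquad\text{whenever }s<\ES_{1-t}(P).
\end{equation}

\begin{proof}[Proof of Theorem \ref{large}]
We first prove validity for general marginals. Let $\nu\in\M$, $z:=\VaR_\alpha(\nu)$ and $\bar q:=\sum_iq_i$. On $A_z$ we have $T\ge(z-\bar q)^+$, and $\nu(A_z)\ge\eps$. Therefore
$$0\le\int T\,1_{\{S<z\}}\,d\nu\le m-\eps(z-\bar q)=:c .$$
If $B^*<z$, then $S(X^j)<z$ for all $j$ and $\delta\prod_jT(X^j)>c^n$. So on this event the variable $\prod_j(T1_{\{S<z\}})(X^j)$, whose mean is at most $c^n$, is strictly larger than $c^n/\delta$. This has probability at most $\delta$ by Markov's inequality if $c>0$, and probability $0$ if $c=0$.

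Now let all marginals equal $P$, and put $t_n:=1-\alpha_n=\eps/(1-\delta^{1/n})$.

(a) Let $f_1,\dots,f_d$ be functions bounded in absolute value by $C(1+|x|)$, with $C$ independent of $d$. Truncating them and using $K(\mu_d)=o(d)$, we see from Chebyshev's inequality that $d^{-1}\sum_i(f_i(X_i)-\int f_i\,dP)\to0$ in $\mu_d$-probability. Hence $S(X^j)/d\to e_P$ and $(T(X^j)-m)/d\to0$ for each $j$. Also $m/d$ is bounded. It follows that the second entry in the definition of $B^*$, divided by $d$, differs by a term tending to $0$ in probability from
$$\frac1d\Big(\bar q+\frac{1-\delta^{1/n}}{\eps}\,m\Big)=\frac1d\sum_i\Big(q_i+\frac1{t_n}\int(x-q_i)^+P(dx)\Big)=\ES_{\alpha_n}(P).$$
Since $e_P\le\ES_{\alpha_n}(P)$, the claim follows.

(b) By continuity there is $t\in(t_n,1)$ with $s<\ES_{1-t}(P)$. By \eqref{lln}, $\liminf_dp(ds)\ge t>\eps$. Now \eqref{lb1} gives
$$\limsup_{d\to\infty}\PP_{\mu_d}(B_d<ds)\le\delta(1-\eps/t)^{-n}<\delta(1-\eps/t_n)^{-n}=1 ,$$
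which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{cov}]
Under $\lambda_t$ the coordinates are independent given the mixture component. Any two of them therefore have covariance equal to the variance of the conditional mean. This is $\theta_t\sigma^2$, where
$$\theta_t:=\frac{t\,(\ES_{1-t}(P)-e_P)^2}{(1-t)\sigma^2}.$$
Note that $\theta_t\to\theta$ as $t\downarrow\eps$. Take $t>\eps$ so close to $\eps$ that $\theta_t<1$ and $s<\ES_{1-t}(P)$. By \eqref{lln}, $\VaR_\alpha(\lambda_t)\ge ds$ for large $d$.

Let $\chi$ be the law of $(X,\dots,X)$, where $X$ has law $P$, and put $\nu:=(1-\theta_t)\mu_0+\theta_t\chi\in\M$. Then $\Cov(\nu)=\Cov(\lambda_t)$. For large $d$, the event $B_d<ds$ thus implies $\Cov(\nu)\notin\mathcal C$. Since $\PP_\nu\ge(1-\theta_t)^n\PP_{\mu_0}$, we obtain
$$\PP_{\mu_0}(B_d<ds)\le(1-\theta_t)^{-n}\,\PP_\nu\big(\Cov(\nu)\notin\mathcal C\big)\le\delta(1-\theta_t)^{-n}.$$
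Let $d\to\infty$ and then $t\downarrow\eps$.
\end{proof}

\end{document}
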